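# Integral Control Barrier Functions with Uncertain Input Delay: Slack, Tolerance, and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor feedback lets Integral Control Barrier Functions (ICBFs) enforce state and input constraints under input delay, provided the delay is known well enough. We study how well it must be known, for smooth systems with one state constraint and a constant delay. Suppose the two barriers are compatible with slack $\rho$ at bounded input rates, and $H$ bounds the state Hessian of the barrier condition. Then a smooth integral controller is safe for prediction errors of any given size below $\sqrt{2\rho/H}$. A two-input example shows that no causal controller improves this bound, constant included, even with exact measurements and online delay estimation. In the same example, the existing robust ICBF certificate, applied with a norm bound on the prediction error, covers only errors of order $\rho$ under any tuning. We also treat control-affine systems whose compact safe set needs an input of unit norm all along its boundary. For these, spare input authority $p$ buys a delay tolerance of order $\sqrt p$. This order is optimal whenever the input along some boundary trajectory stays constant for longer than the nominal delay and later changes.

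## I. Introduction

Control Barrier Functions (CBFs) [2] turn a state constraint into an inequality on the control input. When the input is delayed, the inequality can be imposed at a predicted state [3]. When the input is bounded, ICBFs [4] treat it as an additional state with its own barrier. Kiss, Daş, Molnar, and Ames [1] combined these ideas. They gave a closed-form test for the compatibility of the two barriers, and they handled an uncertain delay by treating the prediction error as a disturbance on the input rate.

Robustness uses up feasibility. Measurement-robust CBFs [5] and delay-adaptive CBFs [6] subtract a margin proportional to the error. The robust CBFs of [7], on which [1] builds, add a margin that must dominate the induced disturbance. Conditions under which margins of the latter type fit within input bounds appear in [8]. As [1] points out, the margins can make a compatible pair incompatible.

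Less conservative filters impose the barrier condition at every state consistent with the estimate, using Taylor models [9] or duality [10]. Related recursive and backup constructions are given in [11], [12]. To our knowledge, these works do not determine how much error a given amount of nominal slack can absorb. Nor do they bound the delay error that an arbitrary controller can survive. For stability, the delay margin of an unstable linear plant is limited under linear time-invariant control [13], but time-varying control removes the limit [14].

In this paper, we determine how far the robustness guarantee of [1] can be improved. First, for one state constraint and bounded input rates, we show that slack $\rho$ absorbs any prediction error below $\sqrt{2\rho/H}$, where $H$ is a Hessian bound (Theorem 1). Second, for control-affine systems with norm-bounded inputs and a boundary that needs full effort, we show that spare authority $p$ gives a delay tolerance of order $\sqrt p$. No causal controller achieves a better order if a boundary input is constant for longer than the nominal delay and then turns (Theorem 2). Third, we construct an example in which the constant in $\sqrt{2\rho/H}$ is optimal among all causal controllers (Theorem 3). There, the certificate of [1], used with a norm bound on the error, reaches only $O(\rho)$ (Proposition 2). Our square-root impossibility results need at least two inputs, and those for causal controllers start from an input history that does not reveal the delay.

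Section II recalls the setting of [1]. Section III contains the general results, Section IV the example, and Section V the conclusions.

## II. Background

Consider the system

$$\dot x(t)=f\big(x(t),u(t-\tau)\big),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

The delay is an unknown constant in $[\tau_-,\tau_+]$, where $\tau_\pm=\hat\tau\pm\varepsilon$ and $0<\varepsilon<\hat\tau$. Throughout, the dynamics and barriers are smooth, (1) is forward complete, and norms are Euclidean.

### A. State and Input Constraints

The state must remain in $\mathcal C=\{h_x\ge0\}$ and the input in the compact set $\mathcal U=\{h_u\ge0\}$. We assume that $b_u:=\nabla h_u\ne0$ where $h_u=0$. For a smooth extended class-$\mathcal K$ function $\alpha_x$ on $\mathbb R$, define

$$h_e(x,u):=\tfrac{\partial h_x}{\partial x}f(x,u)+\alpha_x(h_x(x)),\qquad \mathcal S:=\{h_x\ge0,\ h_e\ge0,\ h_u\ge0\}. \tag{2}$$

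With $b_e:=\nabla_uh_e$, the derivative of $h_e$ at input rate $w$ is

$$\dot h_e(x,u,w)=\tfrac{\partial h_e}{\partial x}f(x,u)+b_e^\top w .$$

### B. Predictor Feedback

Let $\Psi(\vartheta,x,u_t):=\xi(\vartheta)$, where $\xi'(r)=f(\xi(r),u(t-\vartheta+r))$ and $\xi(0)=x$. The true predicted state $x_{\rm p}(t)=\Psi(\tau,x(t),u_t)=x(t+\tau)$ obeys $\dot x_{\rm p}=f(x_{\rm p},u)$. The controllers of [1] use the estimate $\hat x_{\rm p}(t)=\Psi(\hat\tau,x(t),u_t)$ and have the form

$$\dot u=F(\hat x_{\rm p},u), \tag{3}$$

where $F=\phi+q$ is a nominal law plus a safety correction.

Initial data consist of $x(0)$ and a continuous history $u:[-2\hat\tau,0]\to\mathcal U$. Following [1, Assumption 3], we call them *admissible* for $\tau$ if $(x(t),u(t-\tau))\in\mathcal S$ for $t\in[0,\tau]$.

**Definition 1.** A *causal controller* is any rule that determines a locally bounded measurable input $u(t)$, $t>0$, from the initial data and $x|_{[0,t]}$. It may depend on $f$, $\hat\tau$, and $\varepsilon$. It *tolerates* $\varepsilon$ if $(x(t),u(t-\tau))\in\mathcal S$ for all $t\ge0$, all $\tau\in[\tau_-,\tau_+]$, and all data admissible for $\tau$.

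This class contains (3), as well as discontinuous, time-varying, and delay-estimating controllers.

### C. The Matched-Disturbance Certificate

Theorem 2 of [1] adds a margin $\mu_i(h_i)\|b_i\|+\sigma_i(h_i)\|b_i\|^2$ to each barrier condition, $i\in\{e,u\}$. It guarantees safety when $F(\hat x_{\rm p},u)-F(x_{\rm p},u)$ has norm at most $\mu=\min\{\mu_e(0),\mu_u(0)\}>0$. Suppose this is verified from a bound $\|\hat x_{\rm p}-x_{\rm p}\|\le\delta$, for instance through the Lipschitz estimate proposed in [1]. Then, for all $(x,u)\in\mathcal S$,

$$h_e(x,u)=0\ \Rightarrow\ \dot h_e(x,u,F(x,u))\ge\mu\|b_e\|, \tag{4a}$$

$$h_u(u)=0\ \Rightarrow\ b_u^\top F(x,u)\ge0, \tag{4b}$$

$$\|\hat x-x\|\le\delta\ \Rightarrow\ \|F(\hat x,u)-F(x,u)\|\le\mu. \tag{4c}$$

## III. Integral CBFs with Uncertain Delay

The input barrier does not depend on the state. All states consistent with a prediction therefore share one convex set of allowed input rates. This permits a minimax argument in which the first-order effect of the prediction error disappears.

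### A. Feasibility

Treating the class-$\mathcal K$ slope $\kappa$ as a decision variable, as in [16], define

$$G(x,u,w,\kappa):=\dot h_e(x,u,w)+\kappa h_e(x,u).$$

This function is affine in $(w,\kappa)$.

**Definition 2.** The pair $(h_e,h_u)$ is *$(\rho,H)$-compatible* on $\mathcal D\subset\mathbb R^n\times\mathcal U$ if there are compact convex sets $\mathcal W(u)\subset\mathbb R^m\times\mathbb R$ such that, for all $(x,u)\in\mathcal D$:

1. if $h_u(u)=0$, then $b_u^\top w\ge0$ for all $(w,\kappa)\in\mathcal W(u)$;
2. $G(x,u,w,\kappa)\ge\rho$ for some $(w,\kappa)\in\mathcal W(u)$;
3. $\|\nabla_x^2G(x,u,w,\kappa)\|\le H$ for all $(w,\kappa)\in\mathcal W(u)$.

We call $\rho$ the *slack*. The rate in item 2 may depend on the exact state, even discontinuously. The next lemma removes this dependence. Quadratic regularization of the kind used in its proof is familiar from nonsmooth feedback design [17].

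**Lemma 1.** *Let the pair be $(\rho,H)$-compatible on $\mathcal D$, and let $\mathcal B$ be a closed ball centered at $\hat x$ with $\mathcal B\times\{u\}\subset\mathcal D$. Then a single $(w,\kappa)\in\mathcal W(u)$ satisfies*

$$G(x,u,w,\kappa)\ge\rho-\tfrac H2\|x-\hat x\|^2\quad\text{for all }x\in\mathcal B. \tag{5}$$

*Proof.* The function $\tilde G=G+\frac H2\|x-\hat x\|^2$ is continuous and affine in $(w,\kappa)$. By item 3, it is convex in $x\in\mathcal B$. For a continuous convex-concave function on a product of compact convex sets, minimum and maximum can be exchanged [18]. Hence, by item 2,

$$\max_{\mathcal W(u)}\min_{\mathcal B}\tilde G=\min_{\mathcal B}\max_{\mathcal W(u)}\tilde G\ge\rho.\qquad\blacksquare$$

The lemma is useful if $H$ stays bounded as $\rho\to0$. For control-affine systems with a norm-bounded input, this follows from one scalar inequality per state.

**Proposition 1.** *Let $f=f_0(x)+g(x)u$ and $h_u=1-\|u\|^2$. Let $b_e(x)\ne0$ on a compact set $\mathcal X$, and put $\nu=b_e/\|b_e\|$ and $\bar h(x)=h_e(x,\nu(x))$. Suppose that, for some $\ell\ge0$,*

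$$\dot h_e(x,\nu(x),0)\ge\rho-\ell\,|\bar h(x)|\quad\text{for all }x\in\mathcal X. \tag{6}$$

*Then the pair is $(\rho,H)$-compatible on $\mathcal X\times\mathcal U$. The constant $H$ depends only on $\ell$, on $\min_{\mathcal X}\|b_e\|$, and on $C^3$ bounds for $f$ and $h_e$ on $\mathcal X\times\mathcal U$.*

*Proof.* Fix $x\in\mathcal X$. Set $\kappa=\ell\operatorname{sgn}\bar h(x)$ and $e(u)=(G(x,u,0,\kappa)-\rho)/\|b_e\|$. By (6), $e(\nu)\ge0$.

Let $K$ bound both $\|\nabla e\|$ and $\|\nabla^2e\|$ on $\mathcal U$, uniformly in $x$. It does not depend on $\rho$. Put $z=\nabla e(\nu)$. Since $\|u-\nu\|^2\le2(1-\nu^\top u)$ on $\mathcal U$, Taylor's theorem gives

$$e(u)\ge z^\top(u-\nu)-K(1-\nu^\top u).$$

Choose $w=(z\nu^\top-\nu z^\top)u+2K(\nu-u)$. Then

$$\nu^\top w=-z^\top(u-\nu)+(2K-\nu^\top z)(1-\nu^\top u).$$

Adding the last two displays gives $e(u)+\nu^\top w\ge0$, that is, $G(x,u,w,\kappa)\ge\rho$.

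Moreover, $\|w\|\le6K$, and $u^\top w=2K(\nu^\top u-1)\le0$ when $\|u\|=1$. We may therefore take $\mathcal W(u)=\{\|w\|\le6K,\ |\kappa|\le\ell\}$, adding the constraint $u^\top w\le0$ when $\|u\|=1$. These bounds on $(w,\kappa)$ yield item 3. $\blacksquare$

At $u=\nu(x)$, the vectors $b_e$ and $b_u$ are anti-parallel. There, the test in [1, Proposition 1] without robustness terms reduces to $\dot h_e(x,\nu,0)+\alpha_e(\bar h)\ge0$, because the terms containing $\phi$ cancel. So (6) holds whenever this inequality holds with margin $\rho$ and the class-$\mathcal K$ function satisfies $|\alpha_e(h)|\le\ell|h|$.

### B. Robust Safety

Define the active boundary and a layer around it:

$$\Sigma:=\mathcal S\cap\{h_e=0\},\qquad \Sigma_r:=\{(x+\xi,u):(x,u)\in\Sigma,\ \|\xi\|\le r\}.$$

**Theorem 1.** *Let the pair be $(\rho,H)$-compatible on $\Sigma_{2\delta}$, where*

$$H\delta^2<2\rho. \tag{7}$$

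*Then there is a smooth $F$ such that (3) has the following properties for every delay and all data admissible for it.*

*(a) The input stays in $\mathcal U$, whatever the prediction error.*

*(b) If $\|\hat x_{\rm p}(t)-x_{\rm p}(t)\|\le\delta$ whenever $x(t)\in\mathcal C$, then $(x(t),u(t-\tau))\in\mathcal S$ for all $t\ge0$.*

*Proof.* Call $w$ *good* at $(\hat x,u)\in\mathbb R^n\times\mathbb R^m$ if

- (i) $b_u^\top w>0$ in case $h_u(u)=0$, and
- (ii) $\dot h_e(x,u,w)>0$ for all $x$ with $\|x-\hat x\|\le\delta$ and $(x,u)\in\Sigma$.

A good rate exists at every point. If $(\hat x,u)\notin\Sigma_\delta$, then (ii) is vacuous and $w=b_u$ works. Otherwise, the $\delta$-ball $\mathcal B$ about $\hat x$ satisfies $\mathcal B\times\{u\}\subset\Sigma_{2\delta}$. Since $G=\dot h_e$ on $\Sigma$, Lemma 1 gives a $w$ with $\dot h_e\ge\rho-H\delta^2/2>0$ at all points in (ii). This $w$ satisfies (i) with a weak inequality. Adding a small positive multiple of $b_u$ makes (i) strict and preserves (ii).

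At each point, the good rates form a convex set. For fixed $w$, the points at which $w$ is not good form a closed set. This is clear for (i). For (ii), the violating states along a convergent sequence of points have a convergent subsequence, and $\Sigma$ is closed. A smooth partition of unity, used as in [20], therefore gives a smooth $F$ that is good everywhere.

Along a solution, $h_u(u(t))$ has a positive derivative at each of its zeros. This proves (a), and forward completeness then makes the solution global.

For (b), note that $\dot h_x=h_e-\alpha_x(h_x)$ along $(x_{\rm p},u)$. Thus $h_x(x_{\rm p})$ stays nonnegative as long as $h_e$ does. Suppose $t_0=\inf\{t\ge0:h_e(x_{\rm p}(t),u(t))<0\}$ is finite. By admissibility and the preceding observation, $(x_{\rm p}(t_0),u(t_0))\in\Sigma$ and $x\in\mathcal C$ on $[0,t_0+\tau]$. The error bound therefore holds at $t_0$. Then (ii) gives $\dot h_e>0$ at $t_0$, contradicting the definition of $t_0$. This proves the claim for $t\ge\tau$, and admissibility gives it on $[0,\tau]$. $\blacksquare$

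**Remark 1 (Implementation).** Any smooth nominal law satisfying (i) is good outside $\Sigma_\delta$. Hence $F$ can be chosen to equal it outside any open neighborhood of $\Sigma_\delta$.

At points of $\Sigma_\delta$, one can also use the second-order cone constraint

$$G(\hat x,u,w,\kappa)\ge\delta\|\nabla_xG(\hat x,u,w,\kappa)\|+\tfrac H2\delta^2,\qquad (w,\kappa)\in\mathcal W(u).$$

This is a linearized robust constraint in the spirit of [19], and it implies $G\ge0$ on the $\delta$-ball. It is feasible whenever $H\delta^2\le\rho$. To see this, exchange minimum and maximum for the linearization of $G$ at $\hat x$, which differs from $G$ by at most $H\delta^2/2$ on the ball.

### C. Limits on Delay Tolerance

Our lower bounds compare two delays that the controller cannot yet tell apart. Two-model comparisons are standard, and [15] uses one to bound regret in safe adaptive control. It is noted in [6] that a constant input gives no information about the delay.

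**Lemma 2.** *If the initial history is constant, a causal controller produces the same input on $[0,\tau_-]$ for both delays $\tau_\pm$. The two state trajectories on $[0,2\tau_-]$ are thus responses to one input signal.*

*Proof.* On $[0,\tau_-]$, both plants receive the same constant input, so their states agree. By causality, so do the commands. The state on $[0,2\tau_-]$ depends only on commands issued up to time $\tau_-$. $\blacksquare$

We now consider safe sets that a unit input bound can only just maintain.

**Assumption 1 (Tight boundary).** We have $f=f_0(x)+g(x)u$ with $f_0$ and $g$ globally Lipschitz, and $\mathcal C$ is compact. With $b:=(\frac{\partial h_x}{\partial x}g)^\top$,

$$b\ne0\quad\text{and}\quad\tfrac{\partial h_x}{\partial x}f_0+\|b\|=0\qquad\text{wherever }h_x=0.$$

On $\partial\mathcal C$, the only input of norm at most one that gives $\dot h_x\ge0$ is then $\nu=b/\|b\|$. A solution $x^*$ of $\dot x=f_0+g\nu$ starting on $\partial\mathcal C$ remains there. We call it a *boundary trajectory*, and $u^*=\nu(x^*)$ its input.

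**Theorem 2.** *Let Assumption 1 hold. Let $\mathcal U=\{\|u\|\le1+p\}$ with $p\in(0,1]$, and let $\alpha_x(h)=\gamma h$. The following statements hold with constants independent of $p$.*

*(a) For every sufficiently large $\gamma$, there is $c>0$ such that, for each $p$, some smooth controller (3) tolerates $\varepsilon=c\sqrt p$.*

*(b) Let the input of a boundary trajectory $x^*$ be nonconstant on $[0,T]$. There are $C,\varepsilon_0>0$ with the following property. If $C\sqrt p<\varepsilon\le\varepsilon_0$ and $x(0)=x^*(0)$, then no $\mathcal U$-valued signal, history included, keeps $x\in\mathcal C$ on $[0,T]$ for both delays $\tau_\pm$.*

*(c) Suppose the input of some boundary trajectory is constant on an interval longer than $\hat\tau$ and later changes. Then there is $C$ such that, for all small $p$, no causal controller tolerates any $\varepsilon>C\sqrt p$. The failure is a violation of $x\in\mathcal C$ or of $u\in\mathcal U$.*

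*Proof.* Write $h=h_x$. Choose $d>0$ such that $b\ne0$ on the closed $d$-neighborhood $\mathcal X$ of $\partial\mathcal C$. Zero is a regular value of $h$, so Assumption 1 gives a smooth function $\lambda$ near $\mathcal X$ with $\frac{\partial h}{\partial x}f_0+\|b\|=\lambda h$. Under an applied input $v$,

$$\dot h=\lambda h+\|b\|(\nu^\top v-1)\quad\text{on }\mathcal X. \tag{8}$$

*Part (a).* We apply Proposition 1 after dividing the input by $1+p$. Then

$$\bar h=(\lambda+\gamma)h+p\|b\|.$$

Let $D$ denote differentiation along $f_0+(1+p)g\nu$. Since $\|\nu\|=1$, we have $b^\top D\nu=0$, so the left side of (6) equals $D\bar h$. By (8), $Dh=\lambda h+p\|b\|$. For $\gamma>\max_{\mathcal X}|\lambda|$ and $k=D\lambda/(\lambda+\gamma)$, substitution gives

$$D\bar h=(\lambda+k)\bar h+p\big[(\gamma-k)\|b\|+D\|b\|\big].$$

For large $\gamma$, the bracket is at least one on $\mathcal X$ for all $p\in(0,1]$. Thus (6) holds with $\rho=p$ and $\ell=\sup|\lambda+k|$. The pair is therefore $(p,H)$-compatible on $\mathcal X\times\mathcal U$, with $H>0$ independent of $p$.

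On $\Sigma$, the quantity $\gamma h=-\frac{\partial h}{\partial x}f$ is bounded independently of $\gamma$ and $p$. For large $\gamma$, the states in $\Sigma$ thus lie within $d/2$ of $\partial\mathcal C$. Hence $\Sigma_{2\delta}\subset\mathcal X\times\mathcal U$ for $\delta\le d/4$.

It remains to bound the prediction error. Let $x\in\mathcal C$ and $0\le\vartheta<\vartheta'\le2\hat\tau$. Then $\Psi(\vartheta',x,u_t)=\Psi(\vartheta,x',u_t)$, where $x'$ is reached from $x$ in time $\vartheta'-\vartheta$ with inputs of norm at most two. Compactness of $\mathcal C$ and Grönwall's inequality give $\|\hat x_{\rm p}-x_{\rm p}\|\le L\varepsilon$, with $L$ independent of $p$. Theorem 1 now applies with $\delta=Lc\sqrt p$ for any

$$0<c<\min\big\{\hat\tau,\ d/(4L),\ \sqrt{2/H}/L\big\}.$$

*Part (b).* We first show that, for small $p$, any $\mathcal U$-valued applied input $v$ that keeps $x\in\mathcal C$ on $[0,T]$ satisfies

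$$\|v-u^*\|_{L^2(0,T)}\le C_1\sqrt p. \tag{9}$$

Let $t_1\le T$ be maximal such that $x\in\mathcal X$ on $[0,t_1]$. Since $\|v\|^2\le1+3p$,

$$2(\nu^\top v-1)\le3p-\|v-\nu(x)\|^2 .$$

We have $h(x(0))=0\le h(x(t_1))$. Variation of constants in (8) then yields

$$0\le\int_0^{t_1}e^{\int_t^{t_1}\lambda}\,\|b\|\,\big(3p-\|v-\nu(x)\|^2\big)\,dt .$$

The weight lies between two positive constants, so $\|v-\nu(x)\|_{L^2(0,t_1)}\le C_2\sqrt p$.

Next, write $\dot x=(f_0+g\nu)(x)+g(x)(v-\nu(x))$. The field $f_0+g\nu$ is Lipschitz on $\mathcal X$, so Grönwall's inequality gives $\|x-x^*\|\le C_3\sqrt p$ on $[0,t_1]$. If $C_3\sqrt p<d$, this forces $t_1=T$. Since $\nu$ is Lipschitz on $\mathcal X$, (9) follows.

Now suppose that one signal $u$ is safe for both delays. The applied inputs $v_\pm(t)=u(t-\tau_\pm)$ both satisfy (9), and $v_-(t)=v_+(t+2\varepsilon)$. Therefore

$$\|u^*(\cdot+2\varepsilon)-u^*\|_{L^2(0,T-2\varepsilon)}\le2C_1\sqrt p .$$

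The left side divided by $2\varepsilon$ tends to $E:=\|\dot u^*\|_{L^2(0,T)}>0$ as $\varepsilon\to0$. So the left side is at least $E\varepsilon$ for $\varepsilon\le\varepsilon_0$, which gives $\varepsilon\le(2C_1/E)\sqrt p$. Choose $C\ge2C_1/E$ so large that $C\sqrt p<\varepsilon_0$ implies $C_3\sqrt p<d$. This proves (b).

*Part (c).* Move the time origin along the boundary trajectory so that $u^*$ is constant on $[0,T_0]$ and on no longer initial interval, with $\hat\tau<T_0<3\hat\tau/2$. Apply (b) with $T=3\hat\tau/2$, and reduce $\varepsilon_0$ below $\min\{T_0-\hat\tau,\hat\tau/4\}$.

Take $x(0)=x^*(0)$ and the constant history $u^*(0)$. For $\varepsilon\le\varepsilon_0$ and either delay, $x=x^*$ and $h_x=h_e=0$ on $[0,\tau]$, so the data are admissible. Since $T\le2\tau_-$, Lemma 2 and (b) rule out $C\sqrt p<\varepsilon\le\varepsilon_0$. This range is nonempty for small $p$. A controller that tolerates a larger error also tolerates these errors, so larger errors are ruled out too. $\blacksquare$

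**Remark 2 (A plant satisfying the hypotheses).** Let $J$ be the planar rotation by $\pi/2$. Take $h_x=1-\|x\|^2$ and $f=x+\Omega Jx+e^{\varphi(x)J}u$, where $\Omega>0$ and $\varphi$ is smooth with compact support. Assumption 1 holds, boundary trajectories rotate at rate $\Omega$, and $u^*=-e^{-\varphi(x^*)J}x^*$ winds once per revolution. Thus (a) and (b) apply, including to the linear plant with $\varphi=0$. Part (c) applies if $\varphi$ equals the polar angle on the upper half of the unit circle and $\Omega\hat\tau<\pi$.

## IV. Following a Bending Wall with Delay

We now show that the constant in (7) is optimal. Consider an idealized vehicle moving at unit speed along a wall, with position $s$ and clearance $y$:

$$\dot s=1,\qquad \dot y=-\gamma y+\nu(s)^\top u(t-\tau)-(1-p),\qquad u\in\mathbb R^2. \tag{10}$$

Here $\gamma>0$, and a drift of strength $1-p$, with $0<p<1$, pushes the vehicle toward the wall. The wall normal is $\nu=(\cos\theta,\sin\theta)^\top$, where $\theta(s)=\omega\zeta(s)$ and $\omega\ge4/\hat\tau$. We fix a smooth profile $\zeta$ with

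$$0\le\zeta'\le1,\qquad \zeta=0\text{ on }(-\infty,0],\qquad \zeta'=1\text{ on }[\hat\tau/6,\hat\tau],\qquad \zeta'=0\text{ on }[2\hat\tau,\infty).$$

The wall is thus straight at first and then bends.

The barriers are $h_x=y$ and $h_u=1-\|u\|^2$. With $\alpha_x(h)=2\gamma h$, we get $h_e=\gamma y+\nu^\top u-1+p$ and

$$G(x,u,w,\gamma)=\nu'(s)^\top u+\nu(s)^\top(w+2\gamma u)-2\gamma(1-p). \tag{11}$$

**Theorem 3.** *Let $\hat\tau>0$ and $\eta\in(0,1)$. There are $\omega,\gamma,H$ such that the following statements hold for all small $p$, with $\rho=2\gamma p$ and $\delta_*=\sqrt{2\rho/H}$. We consider $\mathcal U$-valued inputs and initial states with $0\le y(0)\le2/\gamma$.*

*(a) The pair is $(\rho,H)$-compatible on $\mathbb R^2\times\mathcal U$. For $\varepsilon\le\hat\tau/6$, the prediction error never exceeds $(1+\eta)\varepsilon$.*

*(b) If $\varepsilon=(1-\eta)\delta_*$, one smooth controller (3) keeps $(x(t),u(t-\tau))\in\mathcal S$ for all $\tau\in[\tau_-,\tau_+]$ and all such admissible data.*

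*(c) If $\varepsilon=(1+\eta)\delta_*$, there are data, admissible for every $\tau\in[\tau_-,\tau_+]$, from which every causal controller reaches $y<0$ for one of the delays $\tau_\pm$.*

*In particular, the factor $2$ in (7) cannot be increased, even if (3) is replaced by an arbitrary causal controller.*

*Proof. Part (a).* Take

$$\mathcal W(u)=\big\{\big(\Omega Ju+2\gamma(z-u),\ \gamma\big):\ |\Omega|\le\omega,\ \|z\|\le1\big\}.$$

For $\|u\|=1$, these rates satisfy $u^\top w=2\gamma(u^\top z-1)\le0$, which is item 1 of Definition 2. Since $\nu'=\theta'J\nu$ and $J$ is skew-symmetric, the choice $\Omega=\theta'(s)$, $z=\nu(s)$ gives $G=2\gamma p$ in (11). This is item 2.

Let $Z=\max|\zeta''|$. Then $\|\nu''\|\le\omega^2+Z\omega$, while $\|w+2\gamma u\|\le2\gamma+\omega$ on $\mathcal W(u)$. Item 3 therefore holds with

$$H=2\gamma\omega^2\chi,\qquad \chi=\Big(1+\frac{\omega}{2\gamma}\Big)\Big(1+\frac Z\omega\Big)+\frac{\max\|\nu'''\|}{2\gamma\omega^2}.$$

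Choose first $\omega$ and then $\gamma$ so large that

$$\chi\le1+\eta,\qquad 4e^{-5\gamma\hat\tau/6}+\frac\omega\gamma\le\eta,\qquad (1+\eta)\big(1-e^{-\gamma\hat\tau/3}\big)>1. \tag{12}$$

These choices do not involve $p$, and they give

$$\delta_*=\frac1\omega\sqrt{\frac{2p}{\chi}}. \tag{13}$$

To bound the prediction error, put $a(s,u)=\nu(s)^\top u-1+p$. Since $|a|\le2$, we have $|y(t)|\le2/\gamma$ for all $t\ge0$. The components of $\Psi(\vartheta,x,u_t)$ are $s+\vartheta$ and

$$\Psi_y=e^{-\gamma\vartheta}y+\int_0^\vartheta e^{-\gamma r}a\big(s+\vartheta-r,\,u(t-r)\big)\,dr .$$

This expression is absolutely continuous in $\vartheta$. Using $|\partial a/\partial s|\le\omega$, we obtain

$$|\partial\Psi_y/\partial\vartheta|\le4e^{-\gamma\vartheta}+\omega/\gamma\le\eta\quad\text{for almost all }\vartheta\ge5\hat\tau/6.$$

Integrating between $\tau$ and $\hat\tau$ proves (a).

From now on, let $p$ be so small that $2\delta_*\le\min\{\hat\tau/6,\pi/(2\omega)\}$.

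*Part (b).* By (a), the error is at most $(1-\eta^2)\delta_*<\delta_*$. Theorem 1 applies.

*Part (c).* Take $s(0)=-\tau_+$, $y(0)=p/\gamma$, and the history $u\equiv(1,0)^\top$. For any $\tau\in[\tau_-,\tau_+]$, we have $s\le0$, $y=p/\gamma$, and $h_e=2p$ on $[0,\tau]$. The data are therefore admissible.

Under the delays $\tau_+$ and $\tau_-$, the true predicted positions are $t$ and $t-2\varepsilon$, respectively. Let $\bar y(t)$ be the average of the two true predicted clearances. By Lemma 2, both plants receive the same command on $[0,5\hat\tau/6]$, so on this interval

$$\dot{\bar y}=-\gamma\bar y+\tfrac12\big(\nu(t)+\nu(t-2\varepsilon)\big)^\top u(t)-1+p,\qquad \bar y(0)=p/\gamma .$$

The averaged normal has length at most one. For $t\in[\hat\tau/2,5\hat\tau/6]$, the two normals differ by the angle $2\omega\varepsilon$, so this length equals $\cos\omega\varepsilon$. Using $\|u\|\le1$ and integrating,

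$$\gamma\,\bar y(5\hat\tau/6)\le p-\big(1-e^{-\gamma\hat\tau/3}\big)(1-\cos\omega\varepsilon). \tag{14}$$

By (12) and (13), $1-\cos\omega\varepsilon\ge(1+\eta)p-O(p^2)$. The last inequality in (12) then makes the right side of (14) negative for small $p$. Hence one of the two clearances is negative.

This failure occurs with prediction error at most $(1+\eta)^2\delta_*$. Since $\eta$ is arbitrary, the final claim follows. $\blacksquare$

By (13), the best delay tolerance in this example is close to $\sqrt{2p}/\omega$. The certificate of Section II-C reaches only order $p$.

**Proposition 2.** *For (10), let $\alpha_x$ be any smooth extended class-$\mathcal K$ function. If a function $F$ satisfies (4) for some $\mu,\delta>0$, then*

$$\delta<4p/\omega .$$

*Proof.* Put $\psi=\arccos(1-p)\in(0,\pi/2)$, $s_0=7\hat\tau/12$, $s_\pm=s_0\pm\psi/\omega$, and $u=\nu(s_0)$. Since $\omega\hat\tau\ge4$, we have $[s_-,s_+]\subset[\hat\tau/6,\hat\tau]$.

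On the segment $y=0$, $s\in[s_-,s_+]$,

$$h_e=\cos\big(\omega(s-s_0)\big)-\cos\psi\ge0,$$

whatever $\alpha_x$ is. So the segment, paired with $u$, lies in $\mathcal S$. At its endpoints, $h_e=\dot y=0$ and $b_e=\nu(s_\pm)=u\cos\psi\pm Ju\sin\psi$.

Let $w_\pm$ be the values of $F$ at the endpoints. Condition (4a) reads

$$\cos\psi\;u^\top w_\pm\ \pm\ \sin\psi\,\big((Ju)^\top w_\pm-\omega\big)\ge\mu .$$

By (4b), $u^\top w_\pm\le0$. Adding the two inequalities gives $\|w_+-w_-\|\ge2\mu/\sin\psi$.

Divide the segment into $N=\lceil2\psi/(\omega\delta)\rceil$ equal parts. By (4c), $\|w_+-w_-\|\le N\mu$. Hence

$$\frac{2\psi}{\omega\delta}>\frac2{\sin\psi}-1\ge\frac1{\sin\psi}.$$

Finally, $\psi\le2\tan(\psi/2)$ implies $\psi\sin\psi\le2(1-\cos\psi)=2p$, which gives the claim. $\blacksquare$

The error in the predicted position is exactly $|\hat\tau-\tau|$, so any valid error bound has $\delta\ge\varepsilon$. The certificate therefore covers only $\varepsilon<4p/\omega$, for every choice of $\phi$, $q$, class-$\mathcal K$ functions, and margins $\mu_i,\sigma_i$. As $p\to0$, it falls short of the achievable tolerance by a factor of order at least $p^{-1/2}$. This is a limit of the certificate: a particular controller from [1] may be safe for errors that it does not cover.

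**Remark 3 (Two state constraints).** The square-root law can fail if the second barrier also depends on the state. Take a scalar input and

$$\dot s=1,\qquad \dot y_{1,2}=-\gamma y_{1,2}+p\pm\big(u(t-\tau)-\theta(s)\big),$$

with constraints $y_1,y_2\ge0$ and $\alpha_x(h)=2\gamma h$. The smooth rate $w=\theta'-2\gamma(u-\theta)$ gives both extended barriers the slack $2\gamma p$, with $\kappa=\gamma$.

Start from $s(0)=-\tau_+$, $y_i(0)=p/\gamma$, and zero history, with $\varepsilon\le\hat\tau/6$. Let $\bar y$ be the average of the predicted $y_1$ under $\tau_+$ and the predicted $y_2$ under $\tau_-$. By Lemma 2, the input cancels on $[0,\tau_-]$:

$$\dot{\bar y}=-\gamma\bar y+p-\tfrac12\big(\theta(t)-\theta(t-2\varepsilon)\big).$$

As in (14), every causal controller fails once $(1-e^{-\gamma\hat\tau/3})\,\omega\varepsilon>p$. The tolerance is then at most linear in the slack.

## V. Conclusion

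This paper bounded the delay error that predictor-based ICBFs can tolerate under one state constraint and an input constraint. Compatibility with slack $\rho$ at bounded rates gives safety for prediction errors below $\sqrt{2\rho/H}$, and no causal controller improves this constant in general. On tight boundaries whose input is constant for longer than the nominal delay and then turns, the best delay tolerance has the order of the square root of the spare authority. In our example, the matched-disturbance certificate with a norm bound on the error reaches only linear order. We have not determined the optimal tolerance for single-input systems, such as the cruise control model of [1], or for initial histories that already reveal the delay.
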